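\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bH}{\mathbb H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
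\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\bK}{\mathbf K}
\newcommand{\kernel}{\mathsf k}
\newcommand{\wh}{\widehat}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title[Coupled samples in stochastic kernel EDMD]{Coupled samples in stochastic kernel EDMD: operator-norm error bounds independent of the design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kernel extended dynamic mode decomposition (kEDMD) for a stochastic system draws $m$ i.i.d.\ successors of each of $d$ design points. The joint law of the successors of different points is free, and we ask how it should be chosen. We measure the Monte Carlo error in the operator norm of the native space $H^s(\Omega)$, $\Omega\subset\R^n$. On quasi-uniform designs, independent samples give an error of exact order $d^{s/n}m^{-1/2}$. Common random numbers give $\min\{1,(\log d/m)^{1/2}\}$, which is exact for additive noise. For smooth nondegenerate simulators we construct an explicit coupling between these two extremes whose error is $O(m^{-1/2})$, simultaneously for all designs and all regularization parameters. No coupling has a better order. The underlying result is a law of large numbers in operator norm for non-compact random composition operators. It yields $L^\infty$-bounds free of the kernel matrix, and spectral convergence without any relation between $m$ and $d$.
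\end{abstract}

\maketitle

\noindent\textbf{Mathematics subject classifications.} 37M99, 47B33, 60B20, 65C05, 65D12

\section{Introduction}

The Koopman operator of a Markov system sends an observable to its expected value one step later. Extended dynamic mode decomposition (EDMD; \cite{WKR}) approximates this linear operator from simulated transitions. In its kernel variant (kEDMD; \cite{WRK}), the dictionary consists of kernel sections at $d$ design points. For stochastic systems, each design point is propagated $m$ times and the resulting kernel matrices are averaged \cite{KBSS}.

The error analysis of kEDMD rests on the invariance of the native space $\bH$ of the kernel. For deterministic systems and Sobolev kernels, K\"ohne et al.\ \cite{KPSSW} proved invariance and deduced $L^\infty$-bounds. Hertel, Philipp, Schaller and Worthmann \cite{HPSW} extended both results to stochastic systems. Invariance and compactness on general reproducing kernel Hilbert spaces have since been characterized in \cite{CMPSW}. The Monte Carlo term in the bound of \cite{HPSW} contains the inverse kernel matrix, so $m$ has to grow when the design is refined; their one-dimensional example leads to $m\sim d^7$. Spectral guarantees are known for other procedures, such as regression with regularization tuned to the sample size \cite{KLNP} and methods based on residuals \cite{BCC}.

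The estimate in \cite{HPSW} treats each design point separately and ends with a union bound. It therefore holds for every joint law of the samples at \emph{different} design points. This suggests a question which, to our knowledge, has not been asked:
\begin{quote}
\emph{Can the samples be coupled across the design points so that a fixed number $m$ of them approximates the Koopman operator in the norm of $L(\bH,\bH)$, however fine the design?}
\end{quote}
This is the norm in which invariance is expressed. It controls iterates, spectra, and derivatives of predictions.

We show that the answer is yes, although both obvious couplings fail. Independent samples are too rough in space. Common random numbers \cite{GY}, which use the same noise at every point, are too rigid: for additive noise, the $m$ samples resonate at high frequencies. We perturb common random numbers by a small random field which is finitely smooth and has independent components on all scales. The law of each sample is unchanged, and the error is $O(m^{-1/2})$ for all designs at once.

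Our coupling represents the transition kernel by a random map $F$, a classical device \cite{Kifer,JKR}. In these terms, we prove that the mean of $m$ independent copies of $f\mapsto f\circ F$ converges in operator norm at the Monte Carlo rate. Matrix concentration inequalities \cite{Tropp} lose a factor $\sqrt{\log d}$ here, as they do for random Cayley graphs \cite{AR}. Norm estimates for averages of finitely many composition operators also appear as spectral gap theorems, for suitable M\"obius maps in \cite{BY} and for diffeomorphisms that are coexpanding on average in \cite{DD}. Those results do not address the convergence of a sample mean to a given Markov operator.

The proof localizes the error to a block operator on a graph. From Bilu and Linial \cite{BL} we take the idea that random signs on a graph have small norm when all subgraphs of logarithmic size are sparse. Closely related bounds for scalar matrices are in \cite{BvH,LS,Lat}. The main new step is to establish this sparsity for the graphs generated by our random maps, by a pigeonhole argument over scales.

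Section~\ref{s:main} defines the coupling and states the results. Section~\ref{s:coll} proves the sparsity statement, and Section~\ref{s:bounds} derives the error bounds. Examples follow in Section~\ref{s:ex} and open questions in Section~\ref{s:concl}. Appendix~\ref{app} contains a counting argument.

\medskip
\noindent\textbf{Notation.} We write $[m]=\{1,\dots,m\}$, $\chi_A$ for the indicator of $A$, and $B(y,t)$ for a closed ball. The Hilbert--Schmidt and Schatten norms are $\|\cdot\|_\HS$ and $\|\cdot\|_{S_q}$. Hilbert spaces are complexified when needed, which does not change operator norms. The constants $C,c>0$ may change from line to line. They depend on the system, the domain, the kernel and the parameters of the coupling, but never on $m$, the design, or a scale or frequency.

\section{Kernel EDMD with coupled samples: setting and main results}\label{s:main}

\subsection{Stochastic systems given by a simulator}
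Let $\Omega\subset\R^n$ be a bounded Lipschitz domain and $s>n/2$. Let $\kernel$ be a kernel whose native space $\bH$ is $H^s(\Omega)$ with an equivalent norm, for instance a Wendland or Mat\'ern kernel. The Koopman operator of a transition kernel $(\rho_x)_{x\in\Omega}$ is $\cK f(x)=\int f\,d\rho_x$. The following assumption is in force throughout.

\begin{assumption}\label{a:sim}
There is $G\in C^\infty(\R^n\times\R^r;\R^n)$ with $G(\Omega\times(0,1)^r)\subset\Omega$ such that $\rho_x$ is the law of $G(x,V)$, where $V$ is uniform on $(0,1)^r$. The derivative $D_uG(x,u)$ has rank $n$ on $\overline\Omega\times[0,1]^r$. Moreover, one of the following holds:
\begin{enumerate}[\rm(A)]
\item $\det D_xG\ne0$ on $\overline\Omega\times[0,1]^r$;
\item $n=1$ and $s>1$.
\end{enumerate}
\end{assumption}

Condition (A) imposes on each map $G(\cdot,u)$ the Jacobian condition of the deterministic theory \cite{KPSSW}. Case (B) covers every smooth positive transition density on a compact interval, see Section~\ref{s:ex}.

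\subsection{Recap on kernel EDMD: approximant and error bound}
A \emph{design} is a finite set $\cX=\{x_1,\dots,x_d\}\subset\Omega$. Denote its fill distance by $h_\cX$, and put $\Phi_x=\kernel(x,\cdot)$, $\bK_\cX=(\kernel(x_i,x_j))_{i,j}$, $\mathbf k_\cX=(\Phi_{x_j})_j$ and $f_\cX=(f(x_j))_j$. For $\lambda\ge0$, the operator
\[
R_\cX^\lambda f=f_\cX^\top(\bK_\cX+\lambda I)^{-1}\mathbf k_\cX
\]
is a contraction on $\bH$. The interpolation operator $S_\cX=R_\cX^0$ is an orthogonal projection. The sampling inequality \cite{ALT} gives
\begin{equation}\label{e:fill}
\sup_{x\in\Omega}\|(\cI-S_\cX)\Phi_x\|_\bH=\|\cI-S_\cX\|_{\bH\to C_b}\le Ch_\cX^{s-n/2}.
\end{equation}

A \emph{coupling} is a joint law of points $y_j^{(l)}$, $j\in[d]$, $l\in[m]$, such that $y_j^{(1)},\dots,y_j^{(m)}$ are i.i.d.\ with law $\rho_{x_j}$ for each $j$. The approximant of \cite{HPSW} is
\[
\wh\cK_\lambda^\MC f=f_\cX^\top(\bK_\cX+\lambda I)^{-1}\bK^\MC_{\cX,\cY}(\bK_\cX+\lambda I)^{-1}\mathbf k_\cX,\qquad
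(\bK^\MC_{\cX,\cY})_{ij}=\frac1m\sum_{l=1}^m\kernel(x_i,y_j^{(l)}).
\]
Its mean is $\wh\cK_\lambda=R_\cX^\lambda\cK R_\cX^\lambda$. We omit the index when $\lambda=0$. For a fixed $f$ with $\|f\|_\bH\le1$ and a fixed confidence level, the Monte Carlo term in the $L^\infty$-bound \cite[Theorem~2.6]{HPSW} has order
\begin{equation}\label{e:old}
\Big(\frac{\log(2d)}m\max_{v\in\{\pm1\}^d}v^\top\bK_\cX^{-1}v\Big)^{1/2}.
\end{equation}

Now let $F_1,F_2,\dots$ be independent copies of a random map $F:\Omega\to\Omega$ with $F(x)\sim\rho_x$ for every $x$. Then $y_j^{(l)}=F_l(x_j)$ defines a coupling on all designs at once, and
\begin{equation}\label{e:Km}
\wh\cK_\lambda^\MC=R_\cX^\lambda\cK_mR_\cX^\lambda,\qquad\text{where}\quad \cK_m=\frac1m\sum_{l=1}^m\cK_{F_l},\quad\cK_Ff=f\circ F.
\end{equation}
\emph{Common random numbers} are the choice $F=G(\cdot,V)$.

\subsection{The multiscale coupling}
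Fix an integer $\kappa\ge5$ with $\kappa>s$, and a function $\phi\in C_c^\infty((-\frac12,\frac32)^n)$ with $0\le\phi\le1$ and $\phi=1$ on $[0,1]^n$. Let $\cD_j$ be the set of cubes $Q=2^{-j}(k+[0,1)^n)$, $k\in\Z^n$, and put $\phi_Q(x)=\phi(2^jx-k)$. We call $j$ the \emph{level} and $k\bmod2$ the \emph{parity} of $Q$.

Let the vectors $\xi_Q\in\R^r$ be independent of each other and of $V$. Their entries are i.i.d.\ with a fixed even $C^\infty$ density on $\R$ supported in $[-1,1]$. For an amplitude $\eta>0$, set
\begin{equation}\label{e:Z}
Z(x)=\eta\sum_{j\ge0}2^{-j(\kappa+1)}\sum_{Q\in\cD_j}\xi_Q\,\phi_Q(x).
\end{equation}
At each point, at most $2^n$ terms per level are nonzero. Hence $\|Z\|_{C^\kappa}$ is at most a fixed multiple of $\eta$, and we take $\eta$ so small that $|Z|\le\frac12$ always.

For $v\in[0,1]$ and $|z|\le\frac12$, let $w=w(v,z)\in[0,1]$ be the unique solution of
\begin{equation}\label{e:w}
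w+z\,w(1-w)=v.
\end{equation}
The left-hand side is the conditional distribution function of the Farlie--Gumbel--Morgenstern copula. Its derivative in $w$ is at least $\frac12$, so $w(v,z)$ is smooth. Applying $w$ componentwise, we define
\begin{equation}\label{e:F}
F(x)=G\big(x,w(V,Z(x))\big).
\end{equation}

\begin{lemma}
For every $x\in\Omega$, the point $F(x)$ has law $\rho_x$.
\end{lemma}
\begin{proof}
The pairs $(V_i,Z_i(x))$, $i\in[r]$, are independent. Since $\bE Z_i(x)=0$, we have for $u\in[0,1]$
\[
\bP\big(w(V_i,Z_i(x))\le u\big)=\bP\big(V_i\le u+Z_i(x)u(1-u)\big)=u.\qedhere
\]
\end{proof}

We call the coupling generated by \eqref{e:F} the \emph{multiscale coupling}. Like the other two, it needs $md$ evaluations of $G$. For $\eta=0$ it would reduce to common random numbers.

\subsection{Main contribution: error bounds independent of the design}

\begin{theorem}[Operator-norm error bound]\label{t:main}
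The operator $\cK$ is compact on $\bH$. There is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0]$, the multiscale coupling has the following property. There is a constant $C$ such that for all $m\in\N$ and $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,
\begin{equation}\label{e:main}
\sup_{\cX}\,\sup_{\lambda\ge0}\big\|\wh\cK^\MC_\lambda-\wh\cK_\lambda\big\|_{\bH\to\bH}\le\|\cK_m-\cK\|_{\bH\to\bH}\le C\sqrt{\frac{1+\log(1/\varepsilon)}m}.
\end{equation}
The first supremum is over all finite subsets of $\Omega$.
\end{theorem}

The design may thus be arbitrarily large or clustered, and it may depend on the samples.

\begin{corollary}[$L^\infty$-error and spectra]\label{c:main}
In the setting of Theorem~\ref{t:main}, the following hold.
\begin{enumerate}[\rm(i)]
\item With probability at least $1-\varepsilon$, all designs $\cX$ and all $f\in\bH$ satisfy
\[
\big\|(\cK-\wh\cK^\MC)f\big\|_\infty\le C\Big(h_\cX^{s-n/2}+\sqrt{\tfrac{1+\log(1/\varepsilon)}m}\Big)\|f\|_\bH.
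\]
\item Almost surely, $\|\wh\cK^\MC-\cK\|_{\bH\to\bH}\to0$ whenever $m\to\infty$ and $h_\cX\to0$, at any relative speed. The spectra then converge in the Hausdorff metric, and the Riesz projections for the nonzero eigenvalues of $\cK$ converge in norm.
\end{enumerate}
\end{corollary}

For $n=1$, $s=2$ and equispaced points, the two terms in (i) balance at $m\sim d^3$, compared with $m\sim d^7$ in \cite[Appendix~D]{HPSW}. For one observable and one design, common random numbers also give the rate $m^{-1/2}$, by a variance computation in $\bH$. The difficulty in Theorem~\ref{t:main} lies in the uniformity, as the next result shows.

\begin{theorem}[Comparison of couplings]\label{t:comp}
Put $\err^2=\bE\|\wh\cK^\MC-\wh\cK\|^2_{\bH\to\bH}$. There is $h_0>0$ such that the following hold for all $m\in\N$ and all designs with $h_\cX\le h_0$.
\begin{enumerate}[\rm(i)]
\item Every coupling satisfies $\err^2\ge c/m$.
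\item If all samples are independent, then $c\tr\bK_\cX^{-1}\le m\,\err^2\le C\tr\bK_\cX^{-1}$. Moreover, $\tr\bK_\cX^{-1}\ge c\,d^{2s/n}$.
\item Common random numbers satisfy $\err^2\le C\min\{1,\log(2d)/m\}$. If the noise is additive, that is, $r=n$ and $G(x,u)=g(x)+\sigma u$ with $\sigma>0$ and $g$ not constant on $\Omega$, they also satisfy $\err^2\ge c\min\{1,\log(1/h_\cX)/m\}$.
\end{enumerate}
\end{theorem}

On quasi-uniform designs, $h_\cX\asymp d^{-1/n}$. Also $\tr\bK_\cX^{-1}\asymp d^{2s/n}$, since $(\bK_\cX^{-1})_{jj}$ is the least squared norm of an interpolant of the $j$-th unit vector, and a bump function bounds it by $Ch_\cX^{n-2s}$. For additive noise we therefore obtain the exact orders
\[
\err\asymp\begin{cases}
d^{s/n}\,m^{-1/2}&\text{for independent samples},\\
\min\{1,(\log d/m)^{1/2}\}&\text{for common random numbers},\\
m^{-1/2}&\text{for the multiscale coupling}.
\end{cases}
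\]
The maximum in \eqref{e:old} is at least its average over $v$, which is $\tr\bK_\cX^{-1}$. By (ii), no choice of design keeps it bounded.

\begin{remark}[Truncation]
Cutting off \eqref{e:Z} after level $J$ preserves the laws $\rho_x$ and moves each sample by $O(2^{-J})$. Since $\bH$ embeds in a H\"older space, this changes $\wh\cK^\MC$ by at most $C2^{-cJ}(d/\lambda_{\min}(\bK_\cX))^{1/2}$ in norm. For a given design, a number of levels logarithmic in $md/\lambda_{\min}(\bK_\cX)$ is therefore enough.
\end{remark}

\section{Sparsity of collisions between the random maps}\label{s:coll}

A \emph{realization} is a map \eqref{e:F} with arbitrary values $V\in(0,1)^r$ and $\xi_Q\in[-1,1]^r$. Let $\Omega_1$ be a ball containing the $1$-neighbourhood of $\Omega$. All realizations map $\Omega$ into itself and are uniformly bounded in $C^\kappa(\Omega_1)$. We choose $\eta_0$ so small that $|Z|\le\frac12$ and, in case (A), $|\det DF|\ge c$ on $\Omega$ for all realizations.

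Let $\cD_j(\Omega)$ be the set of cubes of level $j$ that meet $\Omega$. For each of them, fix a point $x_Q\in Q\cap\Omega$. We will use the following consequence of the choice of $\phi$.

\smallskip
\noindent\textbf{Locality.} \emph{Among the coefficients with the same level and parity as $Q$, only $\xi_Q$ affects $Z$ on $Q$. None of them affects the derivatives of $Z$ on $Q$.}

\subsection{Clusters and the sparsity statement}
Given $L\ge1$ and $D\in\N$, a \emph{$j$-cluster} is a finite nonempty set $\cE\subset[m]\times\Omega$ such that, for every $(l,x)\in\cE$, each of the sets
\[
\{(l',x')\in\cE:|x'-x|\le L2^{-j}\},\qquad\{(l',x')\in\cE:|F_{l'}(x')-F_l(x)|\le L2^{-j}\}
\]
contains at least $D$ different labels $l'$.

\begin{proposition}[Few collisions]\label{p:coll}
For every $L\ge1$ there are $D,j_0\in\N$ and $C>0$ with the following property. For each $m$, there is an event $\cG$ with $\bP(\cG)\ge1-C/m$ on which, for all $j\ge j_0$:
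\begin{enumerate}[\rm(i)]
\item if $j\le(\log_2m)^2$ and $x,y\in\Omega$, then at most $m/j^4$ labels $l$ satisfy $|F_l(x)-y|\le L2^{-j}$;
\item if $j>(\log_2m)^2$, then there is no $j$-cluster with at most $j$ elements.
\end{enumerate}
\end{proposition}

\subsection{Averaging over one coefficient}
Put $\tau=\min_iV_i(1-V_i)$, so that $\bP(\tau\le t)\le4rt$. We write $\bE_Q$ and $\bP_Q$ for integration over $\xi_Q$ alone. A \emph{weight} is a fixed polynomial $a(x)$ in the entries of $D^\alpha F(x)$, $1\le|\alpha|\le\kappa$.

\begin{lemma}\label{l:ibp}
Let $Q\in\cD_j(\Omega)$ and $x\in Q\cap\Omega$. Let $F^\xi$ be the realization obtained from $F$ by setting $\xi_Q=\xi$. For every weight $a$, every $\psi\in C^1(\R^n)$ and $i\in[n]$,
\begin{equation}\label{e:ibp}
\big|\bE_Q\big[a(x)\,(\partial_i\psi)(F(x))\big]\big|\le C\tau^{-2}2^{j(\kappa+1)}\int_{[-1,1]^r}|\psi(F^\xi(x))|\,d\xi.
\end{equation}
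Moreover, for $y\in\R^n$ and $t>0$,
\begin{equation}\label{e:anti}
\bP_Q(|F(x)-y|\le t)\le C\tau^{-2}2^{j(\kappa+1)}t,\qquad\bP(|F(x)-y|\le t)\le Ct^{1/3}.
\end{equation}
\end{lemma}
\begin{proof}
By locality, $\xi$ enters $F(x)$ and $a(x)$ only through $z=Z(x)=z_0+\eta2^{-j(\kappa+1)}\xi$. As a function of $z$, the weight is bounded in $C^1$. Equation \eqref{e:w} gives
\[
\partial_zw=-\frac{w(1-w)}{1+z(1-2w)},\qquad v(1-v)=w(1-w)\big(1+z(1-w)\big)(1-zw),
\]
so $|\partial_zw|\ge v(1-v)/4$. By the rank condition, $D_uG$ has a smooth right inverse $(D_uG)^\dagger$. The vector field
\[
W(z)=\operatorname{diag}\big(\partial_zw(V_k,z_k)\big)_{k\in[r]}^{-1}\,(D_uG)^\dagger\big(x,w(V,z)\big)\,e_i
\]
has $C^1$-norm at most $C\tau^{-2}$, and
\[
(\partial_i\psi)(F^\xi(x))=\eta^{-1}2^{j(\kappa+1)}\,W(z)\cdot\nabla_\xi\big[\psi(F^\xi(x))\big].
\]
Integrating by parts against the smooth compactly supported density of $\xi_Q$ proves \eqref{e:ibp}.

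For the first bound in \eqref{e:anti}, take $a=1$ and $\psi(y')=2t\arctan((y'_1-y_1)/t)$. Then $|\psi|\le\pi t$ and $\partial_1\psi\ge\chi_{B(y,t)}$. The second bound follows from the first with $j=0$, after discarding the event $\{\tau\le t^{1/3}\}$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:coll}}
We may assume that $m$ is large, since otherwise $\cG=\emptyset$ will do.

\medskip
\noindent\textbf{Step 1: Coarse levels.} After enlarging $L$, it suffices to prove (i) for $x=x_Q$ and $y=x_{Q'}$ with $Q,Q'\in\cD_j(\Omega)$. By \eqref{e:anti}, each label satisfies the inequality in (i) with probability at most $C2^{-j/3}\le1/(2j^4)$, if $j_0$ is large. By Hoeffding's inequality, (i) fails with probability at most
\[
\sum_{j_0\le j\le(\log_2m)^2}C2^{2nj}\exp\big(-m/(2j^8)\big)\le C/m.
\]

\noindent\textbf{Step 2: Choice of two levels.} Put $M=4(\kappa+1)\ge24$ and require $j_0\ge(2M)^6$. Suppose that $\cE$ is a $j$-cluster with $|\cE|\le j$, where $j\ge j_0$ and $j>(\log_2m)^2$. Define
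\[
\cE_i=\{(l,Q)\in[m]\times\cD_i(\Omega):(l,x)\in\cE\text{ for some }x\in Q\},
\]
so that $1\le|\cE_i|\le j$. Consider the levels $M^k\lceil\sqrt j\rceil$ for $0\le k\le k_*=\lceil\frac13\log_Mj\rceil$. They are at most $2Mj^{5/6}\le j$. Since $M^{3k_*}\ge j$, the cardinality cannot grow by a factor larger than $M^3$ at each step. Hence some level $i$ satisfies
\begin{equation}\label{e:pigeon}
\sqrt j\le i,\qquad Mi\le j,\qquad|\cE_{Mi}|\le M^3|\cE_i|.
\end{equation}

\noindent\textbf{Step 3: A cluster imposes many constraints on few cubes.} Put $\delta=2^{-Mi}\ge2^{-j}$. Let $\cS\subset\cD_{Mi}(\Omega)$ consist of the cubes that contain $x$ or $F_l(x)$ for some $(l,x)\in\cE$. By the definition of a cluster, for each $S\in\cS$ there are at least $D$ pairs $(l',Q')\in\cE_{Mi}$ such that $x_{Q'}$ or $F_{l'}(x_{Q'})$ is within distance $C\delta$ of $S$. Each pair serves a bounded number of cubes. Thus $D|\cS|\le C_1|\cE_{Mi}|$, with $C_1$ independent of $D$.

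Select $q\ge2^{-n}|\cE_i|$ elements of $\cE_i$ whose cubes have the same parity. We fix $D\ge2^{n+2}nC_1M^3$, so that \eqref{e:pigeon} gives $|\cS|\le q/(4n)$. Also $q\le j\le i^2$ and $2^i>m$. Therefore the following event $A_{i,q}$ occurs:
\begin{quote}
There are a set $\cS\subset\cD_{Mi}(\Omega)$ with $|\cS|\le q/(4n)$ and $q$ triples $(l,S,S')\in[m]\times\cS^2$ with $|F_l(x_S)-x_{S'}|\le C\delta$. The $q$ pairs $(l,Q)$, where $S\subset Q\in\cD_i$, are distinct, and their cubes have the same parity.
\end{quote}

\noindent\textbf{Step 4: Union bound.} Let $\tau_l$ be the value of $\tau$ for $F_l$. The event $\cG_0=\{\min_l\tau_l\ge m^{-2}\}$ has probability at least $1-4r/m$. Fix $\cS$ and the triples, and condition on all variables except the $q$ coefficients $\xi_{l,Q}$. By locality, the $q$ constraints are then independent. Since $2^{i(\kappa+1)}=\delta^{-1/4}$, the bound \eqref{e:anti} shows that on $\cG_0$ each has conditional probability at most $Cm^4\delta^{3/4}$.

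There are at most $(C\delta^{-n})^{q/(4n)}$ choices of $\cS$, and at most $(mq^2)^q$ choices of the triples. For $q\le i^2$ and $2^i>m$, with $m$ large, we obtain
\[
\bP(A_{i,q}\cap\cG_0)\le\big(Cm^5q^2\delta^{1/2}\big)^q\le\big(Ci^42^{-7i}\big)^q\le2^{-2iq}.
\]
The sum over $q\ge1$ and $i>\log_2m$ is at most $C/m$. This proves (ii). \qed

\section{Error bounds in the operator norm}\label{s:bounds}

For $N\in\{2,4,8,\dots\}$, let $E_N\subset L^2(\R^n)$ consist of the functions whose Fourier transform vanishes outside $\{N/2<|\omega|\le N\}$. Define $E_1$ in the same way with the unit ball. For $g\in E_N$ we have $\|D^\alpha g\|_{L^2}\le N^{|\alpha|}\|g\|_{L^2}$ and $\|g\|_\infty\le CN^{n/2}\|g\|_{L^2}$.

By the chain rule, derivatives of $g\circ F$ are expressed by operators of the form
\[
T_Fg=a\cdot(g\circ F)\in L^2(\Omega),
\]
where $a$ is a weight. Integrating the squared norms of the point evaluations gives
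\begin{equation}\label{e:HS}
\|T_F|_{E_N}\|_\HS\le CN^{n/2}.
\end{equation}
In case (A), we call every weight \emph{admissible}. In case (B), the admissible weights are $(F')^k$, $1\le k\le\kappa$.

We use the type~2 inequality for Schatten classes \cite{TJ,BCL}: if $q\ge2$ and $R_1,\dots,R_m$ are i.i.d.\ copies of a random operator $R$ with $\bE\|R\|_{S_q}^2<\infty$, then
\begin{equation}\label{e:type}
\bE\Big\|\sum_{l=1}^m(R_l-\bE R)\Big\|_{S_q}^2\le Cqm\,\bE\|R\|_{S_q}^2
\end{equation}
with an absolute constant. A direct application to $T_F|_{E_N}$ requires $q\approx\log N$. The next three subsections remove this logarithm.

\subsection{Combinatorial step: block operators on sparse graphs}

\begin{lemma}\label{l:graph}
Let $p,D\in\N$. Let $\Gamma$ be a finite bipartite multigraph with $\nu$ left vertices and degrees at most $\Delta$. Suppose that one of the following holds:
\begin{enumerate}[\rm(i)]
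\item any two vertices are joined by at most $\Delta/p^4$ edges;
\item every subgraph with between $1$ and $p$ edges has a vertex of degree between $1$ and $D$.
\end{enumerate}
Attach a separable Hilbert space to each vertex. For each edge $e$, let $B_e$ be a random operator from the space at its right end to the space at its left end. Assume that the $B_e$ are independent and centred, with $\|B_e\|\le1$ and $\|B_e\|_\HS\le R$. Then the block operator $B=\sum_eB_e$ between the two direct sums satisfies
\[
\bE\|B\|^{2p}\le\nu R^2(C_0D\Delta)^p
\]
with an absolute constant $C_0$.
\end{lemma}

The proof uses the trace method and is given in Appendix~\ref{app}.

\subsection{Deterministic step: geometry of a realization}
Let $\delta=2^{-j}$, and let $F,F^0$ be realizations that differ only in coefficients of level $j$. Then $\|F-F^0\|_{C^1(\Omega_1)}\le C\delta^\kappa$. We classify the cubes $Q\in\cD_j(\Omega)$ using $F^0$ alone.

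In case (A), every cube has \emph{slope} $\theta=1$ and none is flat. In case (B), we call $Q$ \emph{flat} if $|(F^0)'(x_Q)|<\delta^{1/2}$. Otherwise its slope is the number $\theta\in2^\Z$ with $\theta/2<|(F^0)'(x_Q)|\le\theta$. All slopes satisfy $\delta^{1/2}\le\theta\le C$. Let $\chi_{\rm flat}$ be the indicator of the union of the flat cubes.

\begin{lemma}\label{l:geom}
Let $a$ be admissible. There are constants $A,C$ such that the following hold for all large $j$, with norms taken from $L^2(\R^n)$ to $L^2(\Omega)$.
\begin{enumerate}[\rm(a)]
\item $\|T_F\|\le C$ and $\|\chi_{\rm flat}T_F\|\le C\delta^{1/8}$.
\item If $Q$ has slope $\theta$, then $F(Q\cap\Omega)\subset B(F^0(x_Q),A\theta\delta)$ and $\|\chi_QT_F\|\le C\theta^{1/2}$.
\item For all $\theta$ and $y$, at most $C\theta^{-1/4}$ cubes of slope $\theta$ satisfy $|F^0(x_Q)-y|\le(A+\sqrt n)\theta\delta$.
\end{enumerate}
\end{lemma}
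\begin{proof}
In case (A), Taylor's formula gives $c|x-x'|\le|F(x)-F(x')|\le C|x-x'|$ for all realizations and all $x,x'\in\Omega$ with $|x-x'|\le c$. So $F$ has bounded multiplicity on $\Omega$, and (a) and (b) follow by a change of variables. The points $x_Q$ in (c) lie in a bounded number of sets of diameter $C\delta$, which proves (c).

In case (B), we first show that every realization satisfies
\begin{equation}\label{e:rolle}
\#\{x\in\Omega_1:F(x)=y,\ |F'(x)|\ge t\}\le Ct^{-1/4}\qquad(y\in\R,\ t>0).
\end{equation}
Suppose that $\kappa$ of these points lie in a subinterval of length $\ell$. By Rolle's theorem, each of $F',\dots,F^{(\kappa-1)}$ has a zero there. Hence $t\le C\ell^{\kappa-1}\le C\ell^4$. As the set is empty for large $t$, this proves \eqref{e:rolle}.

Since $|a|\le C|F'|$, a change of variables gives, for Borel sets $U\subset\Omega$,
\[
\|\chi_UT_F\|^2\le C\sup_y\sum_{x\in U,\ F(x)=y}|F'(x)|.
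\]
By \eqref{e:rolle} and dyadic summation, the points with $|F'(x)|\le t$ contribute at most $Ct^{3/4}$. We have $|F'|\le C$ everywhere and $|F'|\le C\delta^{1/2}$ on flat cubes, so (a) follows.

On a cube of slope $\theta$, we have $\theta/4\le|F'|\le2\theta$ for large $j$, because $\theta\ge\delta^{1/2}$. Thus $F$ is monotone there, and (b) follows. Likewise, $|(F^0)'|\ge\theta/4$ within distance $4(A+1)\delta$ of $x_Q$. If $Q$ is as in (c), then $F^0$ takes the value $y$ in this neighbourhood. Each solution of $F^0(x)=y$ arises from a bounded number of cubes, so \eqref{e:rolle} gives (c).
\end{proof}

\subsection{Probabilistic step: all frequencies at once}

\begin{proposition}\label{p:freq}
For every admissible weight,
\[
\bE\sup_N\Big\|\sum_{l=1}^m(T_{F_l}-\bE T_F)\Big\|_{E_N\to L^2(\Omega)}\le C\sqrt m\qquad\text{and}\qquad\|\bE T_F\|_{E_N\to L^2(\Omega)}\le CN^{-c}.
\]
\end{proposition}
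\begin{proof}
Choose $L\ge1$ with $L\ge(4A+\sqrt n)\theta$ for all possible slopes $\theta$. Let $D$, $j_0$ and $\cG$ be given by Proposition~\ref{p:coll}, and enlarge $j_0$ so that Lemma~\ref{l:geom} applies. With $M=4(\kappa+1)$, assign to $N$ the level $j=\lfloor M^{-1}\log_2N\rfloor$, and put $\delta=2^{-j}$. Then
\[
2^{j(\kappa+1)}\le N^{1/4},\qquad N<2^{M(j+1)}.
\]
The finitely many $N$ with $j<j_0$ are covered by \eqref{e:HS} and \eqref{e:type} with $q=2$. Assume $j\ge j_0$. Unless stated otherwise, operators act from $E_N$ to $L^2(\Omega)$.

\medskip
\noindent\textbf{Step 1: Splitting.} Let $\cQ\subset\cD_j(\Omega)$ be one of the $2^n$ parity classes. Let $\cF$ be generated by all variables except the $\xi_{l,Q}$ with $l\in[m]$ and $Q\in\cQ$. Setting these coefficients to zero in $F_l$ gives an $\cF$-measurable realization $F_l^0$. It determines the flat cubes and the slopes for the label $l$. Write $\sum_{Q\in\cQ}\chi_QT_{F_l}=X_l+R_l$, where
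\[
X_l=\sum_{Q\text{ not flat}}\big(\chi_QT_{F_l}-\bE[\chi_QT_{F_l}\mid\cF]\big),\qquad
R_l=\sum_{Q\text{ flat}}\chi_QT_{F_l}+\sum_{Q\text{ not flat}}\bE[\chi_QT_{F_l}\mid\cF],
\]
and all sums run over $\cQ$. We have $\bE X_l=0$, the $R_l$ are i.i.d., and $\|X_l\|+\|R_l\|\le C$.

\medskip
\noindent\textbf{Step 2: The remainder decays with the frequency.} For $g\in E_N$, write $g=\sum_i\partial_ig_i$, where $g_i\in E_N$ is obtained by applying $\partial_i$ and the inverse Laplacian to $g$. Then $\|g_i\|_{L^2}\le2N^{-1}\|g\|_{L^2}$. Every realization satisfies $\|g_i\circ F\|_{L^2(\Omega)}\le CN^{1/2}\|g_i\|_{L^2}$. This follows from Lemma~\ref{l:geom}(a) in case (A), and from the bound on $\|g_i\|_\infty$ in case (B).

By locality, the conditional expectation on $Q$ is $\bE_Q$. For the same reason, in \eqref{e:ibp} we may take $F^\xi$ to be the realization with $\xi_Q=\xi$ for all $Q\in\cQ$ at once. By Minkowski's inequality, the second sum in $R_l$ has norm at most $C\tau_l^{-2}N^{1/4}N^{1/2}N^{-1}$. Together with Lemma~\ref{l:geom}(a), this gives
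\[
\|R_l\|\le C\delta^{1/8}+C\min\{1,\tau_l^{-2}N^{-1/4}\}.
\]
Since $\bP(\tau_l\le N^{-1/12})\le CN^{-1/12}$, we get $\bE\|R_l\|\le CN^{-c}$. Summing over the parity classes proves the second assertion.

Let $q=4+\log N$. By \eqref{e:HS}, $\|R_l\|_{S_q}\le\|R_l\|^{1-2/q}\|R_l\|_\HS^{2/q}\le C\|R_l\|^{1/2}$. Hence \eqref{e:type} yields
\[
\bE\Big\|\sum_l(R_l-\bE R_l)\Big\|\le C\big(m(4+\log N)N^{-c}\big)^{1/2}.
\]
The sum of these bounds over all dyadic $N$ and all parity classes is at most $C\sqrt m$.

\medskip
\noindent\textbf{Step 3: The main term as a block operator.} Fix a slope $\theta$. Colour the cubes $P=\theta\delta(k+[0,1)^n)$, $k\in\Z^n$, by $k$ modulo $\lceil2A\rceil+2$, and fix a colour. A ball of radius $A\theta\delta$ meets at most one cube of this colour.

We define an $\cF$-measurable bipartite multigraph $\Gamma$ with left vertex set $\cQ$. A pair $e=(l,Q)$ is an edge from $Q$ to a cube $P$ of the chosen colour if $Q$ has slope $\theta$ for the label $l$ and $P$ meets $B(F_l^0(x_Q),A\theta\delta)$. The right vertices are the cubes $P$ that occur.

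Attach $L^2(Q\cap\Omega)$ to $Q$. Attach to $P$ the space $\cH_P=H^n(P)$ with squared norm
\[
\sum_{|\alpha|\le n}N^{-2|\alpha|}\|D^\alpha g\|^2_{L^2(P)}.
\]
Restriction maps $E_N$ into $\bigoplus_P\cH_P$ with norm at most $C$. The side of $P$ is $\theta\delta\ge\delta^{3/2}\ge1/N$. By the rescaled Sobolev inequality, point evaluations on $\cH_P$ have norm at most $CN^{n/2}$. For an edge $e=(l,Q)$ with right end $P$, put
\[
B_eg=\chi_QT_{F_l}(\chi_Pg)-\bE\big[\chi_QT_{F_l}(\chi_Pg)\mid\cF\big],\qquad g\in\cH_P.
\]
Given $\cF$, this operator depends only on $\xi_{l,Q}$. So the $B_e$ are conditionally independent and centred. They satisfy $\|B_e\|\le C\theta^{1/2}$ and $\|B_e\|_\HS\le CN^{n/2}$. By Lemma~\ref{l:geom}(b), $\sum_lX_l$ is the sum, over all slopes and colours, of the block operators $B=\sum_eB_e$ composed with restriction.

\medskip
\noindent\textbf{Step 4: Sparsity of the graph.} By Lemma~\ref{l:geom}(c), at most $b=\lceil C\theta^{-1/4}\rceil$ edges with a given label meet at any vertex. Hence the degrees are at most $\Delta=bm$. If two edges $(l,Q)$ and $(l',Q')$ share their right end, then
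\[
|F_l(x_Q)-F_{l'}(x_{Q'})|\le(4A+\sqrt n)\theta\delta\le L\delta.
\]
We claim that on $\cG$ the graph satisfies the hypothesis of Lemma~\ref{l:graph} with $p=j$ and with $bD$ in place of $D$. If $j\le(\log_2m)^2$, Proposition~\ref{p:coll}(i) bounds the number of parallel edges by $m/j^4\le\Delta/j^4$. Otherwise, suppose that a subgraph with between $1$ and $j$ edges has all its nonzero degrees larger than $bD$. Then at least $D$ labels occur at each end of each of its edges. The corresponding pairs $(l,x_Q)$ form a $j$-cluster, contrary to Proposition~\ref{p:coll}(ii).

The event that $\Gamma$ satisfies the hypothesis is $\cF$-measurable and contains $\cG$. On it, we apply Lemma~\ref{l:graph} conditionally on $\cF$ to the blocks $B_e/(C\theta^{1/2})$. Here $\nu\le C2^{nj}$ and $R^2\le CN^{n+1}$, so $\nu R^2\le C^j$. Thus
\[
\big(\bE[\chi_\cG\|B\|^{2j}]\big)^{1/(2j)}\le C\theta^{1/2}b\sqrt m\le C\theta^{1/4}\sqrt m.
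\]
Summing over the colours and the dyadic slopes $\theta\le C$ gives a constant $C_2$ such that
\[
Y=\frac{\chi_\cG}{C_2\sqrt m}\Big\|\sum_lX_l\Big\|\qquad\text{satisfies}\qquad\bE Y^{2j}\le1.
\]

\noindent\textbf{Step 5: Supremum over the frequencies.} Each level $j$ belongs to $M$ values of $N$ and has $2^n$ parity classes. Since $Y\le2+2^{1-2j}Y^{2j}$, the supremum of all the variables $Y$ has expectation at most $2+2^nM\sum_j2^{1-2j}\le C$. Outside $\cG$, we use $\|\sum_lX_l\|\le Cm$ and $\bP(\cG^c)\le C/m$. With Step~2, this proves the first assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main} and Corollary~\ref{c:main}}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $k_0=0$ in case (A) and $k_0=1$ in case (B), so that $k_0<s<\kappa$. For $B\in\{\cK_F,\cK,\cK_m-\cK\}$, put
\[
[B]_N=\max_{k\in\{k_0,\kappa\}}N^{-k}\|B\|_{E_N\to H^k(\Omega)}.
\]
Extend $f\in H^s(\Omega)$ to $\R^n$ by a bounded linear extension operator, and decompose the extension as $\sum_Nf_N$ with $f_N\in E_N$. Then $\sum_NN^{2s}\|f_N\|^2_{L^2}\le C\|f\|_\bH^2$. The series converges uniformly, so $Bf=\sum_NBf_N$.

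The space $H^s(\Omega)$ is a real interpolation space between $H^{k_0}(\Omega)$ and $H^\kappa(\Omega)$. The discrete $J$-method \cite[Chapter~3]{BeLo} therefore gives
\begin{equation}\label{e:interp}
\|Bf\|_\bH^2\le C\sum_N\max_{k\in\{k_0,\kappa\}}N^{2(s-k)}\|Bf_N\|^2_{H^k(\Omega)}\le C\sum_N[B]_N^2\,N^{2s}\|f_N\|^2_{L^2}.
\end{equation}
In particular, $\|B\|_{\bH\to\bH}\le C\sup_N[B]_N$.

For $|\alpha|\le k$ and $g\in E_N$, the chain rule yields
\[
N^{-k}D^\alpha(g\circ F)=\sum_{|\beta|\le|\alpha|}N^{|\beta|-k}\,a_{\alpha\beta}\cdot\big(N^{-|\beta|}D^\beta g\big)\circ F
\]
with weights $a_{\alpha\beta}$, and $N^{-|\beta|}D^\beta$ is a contraction on $E_N$. In case (A), all these weights are admissible. In case (B), the only term with $|\beta|=k$ has the admissible weight $(F')^k$. The other terms have Hilbert--Schmidt norm at most $CN^{-1/2}$ by \eqref{e:HS}. By \eqref{e:type}, their centred sample means have expected norm at most $C(Nm)^{-1/2}$, which is summable over $N$.

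Lemma~\ref{l:geom}(a) and Proposition~\ref{p:freq} now give
\[
\sup_N[\cK_F]_N\le C,\qquad[\cK]_N\le CN^{-c},\qquad\bE\sup_N[\cK_m-\cK]_N\le Cm^{-1/2}.
\]
The first bound shows that
\begin{equation}\label{e:sure}
\|\cK_F\|_{\bH\to\bH}\le C\quad\text{for every realization }F.
\end{equation}
By the second bound and \eqref{e:interp}, $\cK$ is the norm limit of the operators $f\mapsto\sum_{N\le N_0}\cK f_N$. These are bounded into $H^\kappa(\Omega)$, hence compact on $\bH$.

The third bound gives $\bE\|\cK_m-\cK\|_{\bH\to\bH}\le Cm^{-1/2}$; the norm is measurable because $\bH$ is separable. By \eqref{e:sure}, replacing one $F_l$ changes this norm by at most $C/m$. The bounded differences inequality \cite{McD} yields the second inequality in \eqref{e:main}. The first follows from \eqref{e:Km}, as $R_\cX^\lambda$ is a contraction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:main}]
As in \cite{KPSSW,HPSW}, write $B-S_\cX BS_\cX=B(\cI-S_\cX)+(\cI-S_\cX)BS_\cX$. With \eqref{e:fill} and \eqref{e:sure}, this gives
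\begin{equation}\label{e:det}
\|B-S_\cX BS_\cX\|_{\bH\to C_b}\le Ch_\cX^{s-n/2}\qquad\text{for }B\in\{\cK,\cK_F\}.
\end{equation}
Part (i) follows from \eqref{e:det}, \eqref{e:main} and the embedding $\bH\subset C_b(\Omega)$.

For (ii), take $\varepsilon=m^{-2}$. The Borel--Cantelli lemma gives $\cK_m\to\cK$ in norm almost surely. The $\Phi_x$ span a dense subspace, so \eqref{e:fill} shows that $S_\cX\to\cI$ strongly as $h_\cX\to0$. Since $\cK$ is compact and $S_\cX$ is self-adjoint, $S_\cX\cK S_\cX\to\cK$ in norm. The spectral assertions are standard consequences of norm convergence to a compact operator \cite[Section~IV.3]{Kato}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:comp}}
Put $B=\wh\cK^\MC-\wh\cK$ and $f_*(y)=y_1$. By the rank condition and compactness, $\inf_x\Var_{\rho_x}(f_*)>0$. By \eqref{e:fill}, if $h_0$ is small, then $\Var_{\rho_x}(S_\cX f_*)\ge c$ for all $x\in\Omega$.

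\medskip
\noindent\textbf{Step 1: Arbitrary couplings.} We have $\bE|(Bf_*)(x_1)|^2=m^{-1}\Var_{\rho_{x_1}}(S_\cX f_*)$. This proves (i).

\medskip
\noindent\textbf{Step 2: Independent samples.} The function $Bf$ is the interpolant of independent centred values. Therefore
\[
\bE\|Bf\|_\bH^2=\frac1m\sum_{j=1}^d(\bK_\cX^{-1})_{jj}\Var_{\rho_{x_j}}(S_\cX f).
\]
The choice $f=f_*$ gives the lower bound on $\err^2$. Summing over an orthonormal basis of $\bH$ gives $\bE\|B\|_\HS^2\le\|\kernel\|_\infty\tr\bK_\cX^{-1}/m$.

For small $h_0$ we have $d\ge2$. Choose a design $\cX'$ with at most $d/2$ points and $h_{\cX'}\le Cd^{-1/n}$. The matrix $\bK_\cX$ is the sum of the Gram matrices of $(S_{\cX'}\Phi_{x_j})_j$ and $((\cI-S_{\cX'})\Phi_{x_j})_j$. The first has rank at most $d/2$. By \eqref{e:fill}, the second has trace at most $Cd^{2-2s/n}$. This also bounds the sum of the $\lceil d/2\rceil$ smallest eigenvalues of $\bK_\cX$. By the Cauchy--Schwarz inequality, their reciprocals sum to at least $cd^{2s/n}$, which completes (ii).

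\medskip
\noindent\textbf{Step 3: Common random numbers, upper bound.} The map $F=G(\cdot,V)$ is the realization with all $\xi_Q=0$. By \eqref{e:sure}, the operator $S_\cX\cK_FS_\cX$ has norm at most $C$, and its rank is at most $d$. So $\err\le C$, and \eqref{e:type} with $q=2+\log d$ gives $\err^2\le C\log(2d)/m$.

\medskip
\noindent\textbf{Step 4: Additive noise, reduction to exponential sums.} We may assume that the first component $g_1$ is not constant. Choose $0\le\psi\in C_c^\infty(\Omega)$ with integral one, supported where $\nabla g_1\ne0$. For $k\ge1$, let
\[
\varphi_k(y)=e^{2\pi\mathrm iky_1/\sigma},\qquad\Lambda_k(f)=\int_\Omega f\,\psi\,\overline{\varphi_k\circ g}\,dx,\qquad\beta_k=\frac1m\sum_{l=1}^me^{2\pi\mathrm ikv_l},
\]
where $v_l$ is the first entry of the $l$-th noise vector. We have $\|\varphi_k\|_\bH\le Ck^s$. Repeated integration by parts and interpolation give $|\Lambda_k(f)|\le Ck^{-s}\|f\|_\bH$. Hence
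\[
\|B\|_{\bH\to\bH}\ge c\,|\Lambda_k(B\varphi_k)|\qquad\text{for all }k.
\]
Now $\cK\varphi_k=0$ and $\Lambda_k(\cK_m\varphi_k)=\beta_k$. So $\Lambda_k(B\varphi_k)-\beta_k$ is the centred sample mean of the variables $\Lambda_k((S_\cX\cK_{F_l}S_\cX-\cK_{F_l})\varphi_k)$. By \eqref{e:det}, these are bounded by $Ch_\cX^{s-n/2}k^s$. For $J=\lfloor h_\cX^{-(2s-n)/(2s+2)}\rfloor$, it follows that
\begin{equation}\label{e:diff}
\bE\max_{k\le J}|\Lambda_k(B\varphi_k)-\beta_k|^2\le\frac{CJ^{2s+1}h_\cX^{2s-n}}m\le\frac C{Jm}.
\end{equation}

\noindent\textbf{Step 5: A large exponential sum.} Let $t=\min\{1,(\log J/m)^{1/2}\}$, and consider the Riesz products
\[
W_k=\prod_{l=1}^m\big(1+t\cos2\pi kv_l\big)\ge0,\qquad W=\frac1J\sum_{k=1}^JW_k.
\]
Then $\bE W_kW_{k'}=1$ for $k\ne k'$, and $\bE W_k^2=(1+t^2/2)^m\le\sqrt J$. So $\bE W^2\le2$. Also $\bE[W_k\operatorname{Re}\beta_k]=t/2$, whence
\[
t/2\le\bE\Big[W\max_{k\le J}|\beta_k|\Big]\le\Big(2\,\bE\max_{k\le J}|\beta_k|^2\Big)^{1/2}.
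\]
With \eqref{e:diff}, we get $\err\ge c\,(t/\sqrt8-C/\sqrt{Jm})$. For small $h_0$, the number $J$ is large and $t\ge m^{-1/2}$, so $\err\ge ct$. Since $\log J\ge c\log(1/h_\cX)$, this completes (iii). \qed

\section{Examples}\label{s:ex}

\subsection{Explicit simulators: linear and double-well dynamics}
On $\Omega=(0,1)^n$, the simulator $G(x,u)=(x+u)/2$ satisfies (A) and has additive noise. Letting $h_\cX\to0$ in Theorem~\ref{t:comp}(iii) shows that common random numbers give
\[
\bE\|\cK_m-\cK\|^2_{\bH\to\bH}\ge c\qquad\text{for every }m.
\]
So the law of large numbers in operator norm fails at $\eta=0$, while it holds at the Monte Carlo rate for every small $\eta>0$.

For the double-well equation $dX_t=(X_t-X_t^3)\,dt+\frac15\,dW_t$, an Euler step of size $\frac1{12}$ with uniform increments of matching variance is
\[
G(x,u)=x+\tfrac1{12}(x-x^3)+\tfrac15\big(u-\tfrac12\big).
\]
On $\Omega=(-2,2)$ we have $\partial_xG\ge\frac1{12}$ and $|G|\le\frac85$. Hence (A) holds and all parts of Theorem~\ref{t:comp} apply. Assumption~\ref{a:sim} with (A) is preserved when simulators are composed with independent noise inputs. Theorem~\ref{t:main} therefore also covers any fixed number of steps.

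\subsection{Scalar systems with a smooth density}
Let $\Omega=(0,1)$ and $d\rho_x=p(x,y)\,dy$, with $p$ smooth and positive on $[0,1]^2$. Define $G$ by
\[
\int_0^{G(x,u)}p(x,y)\,dy=u.
\]
By the implicit function theorem, $G$ extends smoothly beyond $[0,1]^2$, and $\partial_uG=1/p(x,G)>0$. Thus Assumption~\ref{a:sim} holds with (B) for every $s>1$. Condition (A) fails here, since $G(\cdot,0)$ is constant.

This class contains the truncated normal kernel of \cite[Proposition~3.3]{HPSW}. It also contains the doubly reflected Ornstein--Uhlenbeck and double-well diffusions of \cite[Section~5]{HPSW}. Their transition densities are smooth and positive on the closed square, by parabolic regularity and the strong maximum principle with Hopf's lemma. For these two diffusions the quantile function is not explicit, so the theorem gives only the existence of a coupling of optimal order.

\section{Conclusions and outlook}\label{s:concl}

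The Monte Carlo error of stochastic kEDMD in the native operator norm depends strongly on the joint law of the samples. For independent samples it grows polynomially with the size of the design. For common random numbers and additive noise it grows logarithmically until it is of order one. The multiscale coupling removes the dependence on the design and attains the optimal order $m^{-1/2}$.

Our constants are large, and for fixed $m$ common random numbers break down only when $d$ is exponential in $m$. We therefore do not claim a numerical advantage over them at moderate $d$, nor that the total number $md$ of simulations is optimal. Two questions remain open. The first is whether (A) can be dropped for $n\ge2$. The second is whether common random numbers already satisfy \eqref{e:main} for the flows of sufficiently nonlinear stochastic differential equations.

\appendix
\section{Proof of Lemma~\ref{l:graph}}\label{app}

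Following the trace method \cite{FK}, we use $\|B\|^{2p}\le\tr(BB^*)^p$ and expand the trace. It is the sum of the terms $\tr(B_{e_1}B_{e_2}^*\cdots B_{e_{2p-1}}B_{e_{2p}}^*)$ over closed walks of length $2p$ starting at a left vertex. Each term has modulus at most $R^2$. Its mean vanishes if some edge is used exactly once.

Fix a starting vertex $o$. For a connected subgraph $H\ni o$ with $k\le p$ edges, let $W(H)$ count the closed walks of length $2p$ from $o$ that stay in $H$ and use each of its edges at least twice. It suffices to prove $\sum_HW(H)\le(C_0D\Delta)^p$. We set $0^0=1$.

\medskip
\noindent\textbf{Step 1: Walks on a given subgraph.} Orient $H$ in any way, with out-degrees $d_v^+$ and in-degrees $d_v^-$. For an edge $e:u\to v$, put $\omega(e)=d_u^+d_v^-$. Let $U$ be the matrix with entries $U_{uv}=\sum_{e:u\to v}\omega(e)^{-1/2}$. It has norm at most one, because
\[
\Big|\sum_{e:u\to v}\frac{x_uy_v}{\sqrt{d_u^+d_v^-}}\Big|^2\le\sum_{e:u\to v}\frac{x_u^2}{d_u^+}\sum_{e:u\to v}\frac{y_v^2}{d_v^-}\le|x|^2|y|^2,
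\]
where these sums run over all edges. The sum of $\prod_t\omega(e_t)^{-1/2}$ over the closed walks from $o$ is $((U+U^\top)^{2p})_{oo}\le4^p$. A walk counted by $W(H)$ uses each edge twice and makes $2(p-k)$ further steps. Therefore
\begin{equation}\label{e:walks}
W(H)\le4^p\Big(\max_e\omega(e)\Big)^{p-k}\prod_e\omega(e),\qquad\prod_e\omega(e)=\prod_v(d_v^+)^{d_v^+}(d_v^-)^{d_v^-}.
\end{equation}

\noindent\textbf{Step 2: A weighted count of subgraphs.} Call an oriented subgraph \emph{rooted} if it contains $o$ and each of its vertices has a directed path to $o$. We claim that
\begin{equation}\label{e:count}
\sum_{H\text{ rooted with }k\text{ edges}}\ \prod_v(d_v^-)^{d_v^-}\le(12\Delta)^k.
\end{equation}
Explore $H$ from $o$ in breadth-first order along incoming edges, breaking ties by a fixed order. Then $H$ is determined by the successive sets of incoming edges. Their sizes, padded with zeros, form a sequence of $k+1$ nonnegative integers with sum $k$. There are $\binom{2k}k\le4^k$ such sequences. A set of size $i\ge1$ can be chosen in at most $(3\Delta/i)^i$ ways. This proves \eqref{e:count}.

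\medskip
\noindent\textbf{Step 3: Hypothesis (ii).} Repeatedly take a vertex of $H$ of degree between $1$ and $D$, orient its edges away from it, and delete them. Then reorient the edges of a spanning tree towards $o$. The result is rooted and has out-degrees at most $D+1$. By \eqref{e:walks} and \eqref{e:count},
\[
\sum_HW(H)\le4^p(D+1)^p\sum_{k=1}^p\Delta^{p-k}(12\Delta)^k\le p\,(96D\Delta)^p.
\]

\noindent\textbf{Step 4: Hypothesis (i).} We may assume that $\Gamma$ has an edge, so $\Delta\ge p^4$. Orient a spanning tree of $H$ towards $o$, and orient the remaining $\ell$ edges arbitrarily. Then $\max_e\omega(e)\le p^2\le\Delta$.

Let $c_v$ be the in-degrees in the tree. We have $(i+1)^{i+1}\le3p\,i^i$ for $0\le i<p$. Adding the $\ell$ edges one at a time therefore gives
\[
\prod_e\omega(e)\le(3p)^{2\ell}\prod_vc_v^{c_v}.
\]
The tree contains at most $p^2$ pairs of vertices. So, given the tree, each additional edge can be chosen in at most $\Delta/p^2$ ways. Applying \eqref{e:count} to the trees, we obtain
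\[
\sum_HW(H)\le4^p\sum_{0\le\ell\le k\le p}\Delta^{p-k}(12\Delta)^{k-\ell}(9\Delta)^\ell\le(p+1)^2(48\Delta)^p.
\]
In both cases, the sum is at most $(C_0D\Delta)^p$ with $C_0=192$. \qed

\end{document}
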